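# Feedback from Returns to Characteristics and the Minimax Rate for Latent Factors in Conditional Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of latent factors in the conditional factor model of Chen (2022), in which each of $N$ assets has its own coefficients on $p$ characteristics observed over $T$ periods. The characteristics are predetermined and may respond to past returns in an asset-specific way. The errors are i.i.d. Gaussian, and the number of factors is fixed and known. Suppose that the design satisfies Chen's restricted strong convexity condition and a tail bound, and is well conditioned on each block of $m$ consecutive periods. For $p\ge2$, $m\gtrsim p+\log NT$ and $N\gtrsim\log T$, we show that the minimax mean square error for the factor space is of order $1/N+pm/T^2$. At $m=T$ this is the rate of the nuclear norm estimator, which therefore cannot be improved under the assumptions of Chen's general theorem. For shorter blocks, one pass of gradient descent run backward in time attains the faster rate. We also give an example in which feedback shifts the factors by order $(p/T)^2$ in mean square, although for $p\gg\log N$ the data cannot be distinguished from those of a model with i.i.d., strictly exogenous characteristics.

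## 1 Introduction

Many of the characteristics used in empirical asset pricing respond to past returns. Momentum, reversal, size and book-to-market all move when the price moves. This paper asks what such feedback costs when latent factors are estimated in the model

$$y_{it}=x_{it}'a_i+x_{it}'B_if_t+\varepsilon_{it},\qquad i\le N,\ t\le T.\tag{1}$$

The return $y_{it}$ and the $p$ characteristics $x_{it}$ are observed. The $K$ factors $f_t$ and the coefficients $(a_i,B_i)$ are not. The vector $x_{it}$ is determined before period $t$, but it may depend on earlier errors.

Chen (2022) estimates (1) by nuclear norm regularization. For fixed $K$ and a penalty of order $\sqrt{Np+T}$, Theorem 4.1 of that paper bounds the mean square errors of both the coefficients and the factors by order

$$\rho^2\equiv\frac1N+\frac pT .\tag{2}$$

Corollary 5.1 of that paper states this rate with an extra factor $\log N$. The term $p/T$ is natural for the coefficients. For the factors it looks removable, because errors in the individual coefficients should average out across assets. They do when $x_{it}=1$: principal components then have error $1/N+1/T^2$ under weak dependence (Bai, 2003) and $1/N$ under i.i.d. Gaussian errors (Cai and Zhang, 2018). The difference is large at the dimensions of Chen's application, where $1/N\approx0.0005$ and $p/T\approx0.067$.

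We determine how much of this term can be removed when the errors are i.i.d. Gaussian and $K$ is fixed and known. Let $m$ be the length of the time blocks on which the design is well conditioned. Under the regularity conditions of Section 4, with $p\ge2$, $m\gtrsim p+\log NT$ and $N\gtrsim\log T$, the minimax rate for the factor space is

$$\psi\equiv\frac1N+\frac{pm}{T^2}.\tag{3}$$

We make three contributions. First, we prove the lower bound in (3). At $m=T$ it shows that no estimator improves on (2) under the hypotheses of Chen's general theorem. This remains true with known $B_i$, independent assets, and only one nonconstant characteristic. The proof constructs two factor paths that generate exactly the same distribution of the data.

Second, we give an estimator that attains (3), with no logarithmic loss, when $B_i$ is unknown. It adds one backward pass of gradient descent to Chen's estimator and needs no model of the feedback. For $m\asymp p$, it replaces $p/T$ with $(p/T)^2$.

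Third, we show that an error of order $(p/T)^2$ cannot be ruled out by testing for feedback. It can arise when $p\gg\log N$ even though the characteristics appear to be i.i.d. and strictly exogenous.

Feedback has a long history in panel econometrics, surveyed by Bonhomme (2025). Nickell (1981) derives a bias of order $1/T$ in dynamic panels. Chamberlain (2022) shows that feedback can destroy identification when slopes are heterogeneous, and Bonhomme, Dano, and Graham (2023) characterize identified sets in short binary choice panels. Mikusheva and Sølvsten (2023) find a least squares bias of order $p/T$ in a single regression with many regressors, and correct it under linear feedback of finite order. Chernozhukov, Hansen, Liao, and Zhu (2018) debias nuclear norm estimates of low-rank slopes. Our lower bound is a failure of identification of Chamberlain's kind. We find its exact order in $(p,m,T)$ for the factors in (1), for which we know of no earlier minimax result under feedback.

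The closest lower bounds concern regression with adaptively chosen covariates (Khamaru, Deshpande, Lattimore, Mackey, and Wainwright, 2021; Lattimore, 2023; see also Lin, Ying, Ghosh, Khamaru, and Zhang, 2023). They show that adaptivity can multiply the squared error of one coefficient by the dimension. Their designs need not have the panel structure of (1), and they do not address whether averaging over independent units removes the loss.

Our backward pass is a block version of the decorrelation method of Deshpande, Mackey, Syrgkanis, and Taddy (2018). Jain, Kowshik, Nagaraj, and Netrapalli (2021) run stochastic gradient descent on time-reversed data, and Arellano and Bover (1995) remove individual effects by using only future observations. The added difficulty here is that the regressors multiplying $B_i$ contain the unknown factors.

Section 2 constructs two examples, and Section 3 defines the estimator. Section 4 states the minimax result. Section 5 returns to the examples, and Section 6 concludes. All proofs are in the appendices.

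## 2 Nested Models with Feedback

Both examples are special cases of (1) with i.i.d. $N(0,1)$ errors. They use i.i.d. vectors $z_{it}\sim N(0,I_{p-1})$ that are independent of the errors. Given a sign $s=\pm1$, a size $\delta>0$ and a number of periods $n<T$, the factors are

$$f_t=f_t^0+s\delta\iota_te_1,\qquad \iota_t\equiv1\{t>T-n\},\tag{4}$$

where $f_t^0$ is a baseline path and $e_k$ is the $k$th coordinate vector. Some coefficients are drawn from a prior, independently of $(z,\varepsilon)$. Each realization of them defines a model with nonrandom parameters.

**Example 2.1 (Drifting Characteristics).** Let $p\ge2$ and $N>K$, and let $f_t^0$ cycle through $e_1,-e_1,\dots,e_K,-e_K$. Put $\chi_{ik}=\sqrt2\cos(\pi k(i-1/2)/N)$, $b_i=(1,\chi_{i1},\dots,\chi_{i,K-1})'$ and $\mu_i=\chi_{iK}$. Then $\sum_ib_ib_i'=NI_K$, $\sum_i\mu_ib_i=0$ and $\sum_i\mu_i^2=N$. With $x_{it}=(1,\xi_{it}')'$, $a_i=(\mu_i,\alpha_i')'$ and $B_i=(b_i,0)'$, model (1) reads

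$$y_{it}=\mu_i+\xi_{it}'\alpha_i+b_i'f_t+\varepsilon_{it}.$$

Draw $\alpha_i\sim N(0,I_{p-1}/T)$ independently, and set $\xi_{it}=z_{it}$ for $t\le T-n$. The posterior of $\alpha_i$ at date $T-n$ is $N(\bar\alpha_i,\Sigma_i)$, where $\Sigma_i^{-1}=TI+\sum_{t\le T-n}z_{it}z_{it}'$.

Let $\Phi$ be the standard normal distribution function, and let $\tau(u)=\Phi^{-1}(\Phi(u)+1/2\bmod1)$ for $u\neq0$, with $\tau(0)=1$. This map preserves $N(0,1)$ and is an involution away from zero. It satisfies $|\tau(u)-u|\ge1$, because the normal density is below $1/2$. Applying $\tau$ to each coordinate, define

$$\alpha_i^\circ=\bar\alpha_i+\Sigma_i^{1/2}\tau\big(\Sigma_i^{-1/2}(\alpha_i-\bar\alpha_i)\big),\qquad d_i=\alpha_i^\circ-\alpha_i .$$

For $t>T-n$, let

$$\xi_{it}=\Big(I-\frac{d_id_i'}{\|d_i\|^2}\Big)z_{it}+\frac{2\delta\,s\,d_i}{\|d_i\|^2}.\tag{5}$$

Then $\xi_{it}'d_i=2s\delta$, so in these periods

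$$y_{it}=\mu_i+\xi_{it}'\frac{\alpha_i+\alpha_i^\circ}2+b_i'f_t^0+\varepsilon_{it}.\tag{6}$$

Changing $s$ thus has the same effect on the data as exchanging $\alpha_i$ and $\alpha_i^\circ$. The construction adapts the familiar fact that a parameter and a draw from its posterior are exchangeable.

**Example 2.2 (Hidden Feedback).** Let $K=1$ and $4\le p-1\le T$, and let $f^0_t$ be arbitrary. Set $n=\lfloor(p-1)/4\rfloor$ and $\delta^2=(p-1)/(160T)$. With $x_{it}=(w_{it},z_{it}')'$, $a_i=(0,\alpha_i')'$ and $B_i=e_1$, model (1) reads

$$y_{it}=z_{it}'\alpha_i+w_{it}f_t+\varepsilon_{it}.\tag{7}$$

Draw $\alpha_i\sim N(0,I_{p-1}/(p-1))$ independently, and let $w_{it}$ be independent $N(0,1)$ variables for $t\le T-n$. Write $N(\bar\alpha_i,\Sigma_i)$ for the posterior of $\alpha_i$ at date $T-n$. Let $Z_i$ have rows $z_{it}'$, $t>T-n$, and put $\Omega_i=Z_i\Sigma_iZ_i'$. If $\Omega_i\succeq\delta^2I$, the last $n$ values of $w_{it}$ form the vector

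$$w_i=-s\delta\,\Omega_i^{-1}Z_i(\alpha_i-\bar\alpha_i)+(I-\delta^2\Omega_i^{-1})^{1/2}\omega_i,\tag{8}$$

where the $\omega_i\sim N(0,I_n)$ are new independent draws. Otherwise $w_i=\omega_i$. Only one of the $p$ characteristics is subject to feedback.

## 3 Estimation Strategy

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The projection onto the column space of $A$ is $P_A$. If $\Gamma$ has $Np$ rows, then $\Gamma_t$ is its $t$th column and $\Gamma_{it}\in\mathbf R^p$ is the $i$th block of that column.

Stack the $a_i$ and $B_i$ into $a$ and $B$. Let $\Theta=(a,B)$, $g_t=(1,f_t')'$, $F=(f_1,\dots,f_T)'$ and $\Pi=a1_T'+BF'$. With the $N\times Np$ matrix $X_t=\mathrm{diag}(x_{1t}',\dots,x_{Nt}')$, model (1) is $y_t=X_t\Theta g_t+\varepsilon_t$.

Let $T=Jm$, and split the dates into consecutive *blocks* $I_1,\dots,I_J$ of length $m$. Put $J_0=\lceil J/2\rceil$ and $T_0=J_0m$. The estimator uses the constants $M,L\ge1$ of Section 4 and $r_{NT}=L\sqrt{Np+T}$.

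**Step 1.** Apply Chen's estimator to the first $T_0$ periods:

$$\hat\Pi\in\arg\min_{\Gamma:\ \max_{i,t}\|\Gamma_{it}\|\le M}\ \frac12\sum_{t\le T_0}\|y_t-X_t\Gamma_t\|^2+2r_{NT}\|\Gamma\|_*.$$

Let $\hat B/\sqrt N$ contain the top $K$ left singular vectors of $\hat\Pi$ after its row means are removed. Put $\hat a=(I-P_{\hat B})\hat\Pi1_{T_0}/T_0$.

**Step 2.** Let $\hat\beta_t=X_t\hat B$. Call $t$ *regular* if $\lambda_{\min}(\hat\beta_t'\hat\beta_t)\ge N/(4LM)$. For regular $t$, put

$$W_t=(\hat\beta_t'\hat\beta_t)^{-1}\hat\beta_t',\qquad Q_t=I_N-\hat\beta_tW_t .$$

For other $t$, put $W_t=0$ and $Q_t=0$. Let $\hat f_t$ be the projection of $W_t(y_t-X_t\hat a)$ onto the ball of radius $M$, and let $\hat g_t=(1,\hat f_t')'$.

**Step 3.** On the space $\mathcal V=\{V\in\mathbf R^{Np\times(K+1)}:\hat B'V=0\}$, define the linear map $\mathcal Z_tV=Q_tX_tV\hat g_t$. Its adjoint is $\mathcal Z_t^*v=(I-P_{\hat B})X_t'Q_tv\hat g_t'$. Set $\gamma=1/[L(1+M^2)m]$ and $\tilde V_J=0$. For $j=J,J-1,\dots,J_0+1$, compute

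$$\tilde V_{j-1}=\tilde V_j+\gamma\sum_{t\in I_j}\mathcal Z_t^*\big(y_t-X_t\hat a-\mathcal Z_t\tilde V_j\big).\tag{9}$$

**Step 4.** Let $\bar V$ be the average of $\tilde V_{J_0},\dots,\tilde V_J$. Put $\tilde V_{(t)}=\bar V$ for $t\le T_0$, and $\tilde V_{(t)}=\tilde V_j$ for $t\in I_j$ with $j>J_0$. The estimator $\tilde F$ has rows $\tilde f_t'$, where

$$\tilde f_t=W_t\big(y_t-X_t\hat a-X_t\tilde V_{(t)}\hat g_t\big)+\bar V_B'\hat a/N.\tag{10}$$

The subscript $B$ selects the last $K$ columns. The final term restores the normalization $a'B=0$.

**Remark 3.1.** The direction of (9) is essential. When the recursion is unrolled, the weight on the errors of a block involves the designs of that block and earlier blocks only, and within the block only the design of the same date. The noise in $\tilde V_j$ is therefore a martingale sum, whatever the feedback. The error inherited from Step 1 shrinks geometrically as the pass moves back, so it remains large only in the last few blocks. These make up a fraction of order $m/T$ of the sample, which explains (3).

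## 4 Minimax Analysis

We impose three assumptions, on the errors, the parameters and the design.

**Assumption 4.1.** There is a filtration $\{\mathcal F_t\}$ such that $X_t$ is $\mathcal F_{t-1}$-measurable, and $\varepsilon_t\sim N(0,I_N)$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

The characteristics may depend on the history of all assets and on the coefficients. This is the usual convention of unrestricted feedback (Bonhomme, 2025, Section 2.4).

**Assumption 4.2.** The parameters are nonrandom, and:

(i) $a'B=0$, $\|a\|^2\le MN$, and the eigenvalues of $B'B/N$ lie in $[1/M,M]$;

(ii) $\|f_t\|\le M$ and $\|a_i+B_if_t\|\le M$ for all $i,t$;

(iii) for $T'\in\{T_0,T\}$, the sample covariance matrix of $f_1,\dots,f_{T'}$ has eigenvalues at least $1/M$.

This is Assumption 4.2 of Chen (2022), imposed also on the first half of the sample, together with a bound on the blocks of $\Pi$.

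Let $\mathcal E=(X_1'\varepsilon_1,\dots,X_T'\varepsilon_T)$. Let $\Pi^{[T']}$ consist of the first $T'$ columns of $\Pi$. For $\Delta\in\mathbf R^{Np\times T'}$, let $\mathcal P(\Delta)=(I-P_{\Pi^{[T']}})\Delta(I-P_{(\Pi^{[T']})'})$ and $\mathcal M(\Delta)=\Delta-\mathcal P(\Delta)$.

**Assumption 4.3.** (i) $\|\mathcal E\|_2\le r_{NT}/2$. Moreover, for $T'\in\{T_0,T\}$,

$$\sum_{t\le T'}\|X_t\Delta_t\|^2+r_{NT}\|\Delta\|_*\ge\|\Delta\|_F^2/L$$

for every $\Delta\in\mathbf R^{Np\times T'}$ with $\max_{i,t}\|\Delta_{it}\|\le2M$ and $\|\mathcal P(\Delta)\|_*\le3\|\mathcal M(\Delta)\|_*$.

(ii) For each $i$, $\lambda_{\max}(\sum_{t\in S}x_{it}x_{it}')$ is at most $Lm$ when $S$ is a block, and at most $L(m+T^{1/3}|S|^{2/3})$ for every set of dates $S$.

(iii) $\lambda_{\min}(B'X_t'X_tB)\ge N/L$ for all $t$.

(iv) For every subset $S$ of a block with $|S|\ge(1-1/L)m$, and every $V\in\mathbf R^{Np\times(K+1)}$ with $B'V=0$,

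$$\sum_{t\in S}\min_{h\in\mathbf R^K}\|X_t(Vg_t+Bh)\|^2\ge m\|V\|_F^2/L.$$

Part (i) gives Assumption 4.1 of Chen (2022), with $\mathcal S=\{\Gamma:\max_{i,t}\|\Gamma_{it}\|\le M\}$, $\kappa=1/L$ and $\mathcal L_{NT}(\Delta)=-r_{NT}\|\Delta\|_*$. Part (ii) prevents the characteristics from concentrating on a few dates. Part (iii) says that the factors are strong in each period. Part (iv) says that each block identifies the coefficients locally, up to rotation. By a dimension count, it requires $m\gtrsim p$.

Let $\mathcal A_m$ be the event that Assumption 4.3 holds. For a $T\times K$ estimator $\check F$, we use the loss

$$\ell(\check F,F)=\min_{H\in\mathbf R^{K\times K}}\|\check FH-F\|_F^2/T.$$

This loss is at most $M^2$. It is also at most $\|H\|_2^2\,\|\check F-F(H')^{-1}\|_F^2/T$ for every invertible $H$, so a lower bound for it carries over to Chen's criterion, in which the rotation is bounded in probability. Our bounds hold in finite samples satisfying

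$$m\ge C_0(p+\log NT),\qquad N\ge C_0\log T.\tag{11}$$

**Theorem 4.1.** *There are $M_0,C_0,c>0$ depending only on $K$, and $L_0$ depending only on $(K,M)$, with the following property. Suppose that $p\ge2$, $M\ge M_0$, $L\ge L_0$ and (11) holds. For every estimator $\check F$, there is a model satisfying Assumptions 4.1 and 4.2 in which*

$$P(\mathcal A_m)\ge0.99\qquad\text{and}\qquad P\big(\ell(\check F,F)\ge c\psi\big)\ge0.4.$$

*In this model the assets are independent and $x_{it}$ contains a constant. The conclusion holds even if $B$ is known.*

With $m=T$, Theorem 4.1 shows that the rate (2) for the factors cannot be improved under the hypotheses of Chen's general theorem. We do not claim this under Assumption 5.1 of Chen (2022), whose serial independence condition excludes our feedback.

**Theorem 4.2.** *There are $C_0$ and $C$ depending only on $(K,M,L)$ such that, under Assumptions 4.1 and 4.2 and condition (11), the estimator (10) satisfies*

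$$E\big[\ell(\tilde F,F)1_{\mathcal A_m}\big]\le C\psi .$$

**Corollary 4.1.** *Suppose that $p\ge2$, $M\ge M_0$, $L\ge L_0$, and (11) holds with $C_0$ large enough for both theorems. Taking the supremum over all models that satisfy Assumptions 4.1 and 4.2,*

$$\inf_{\check F}\ \sup\ E\big[\ell(\check F,F)1_{\mathcal A_m}\big]\asymp\frac1N+\frac{pm}{T^2},$$

*with constants depending only on $(K,M,L)$.*

Thus the rate $1/N$, which would be available if all coefficients were known, is attainable exactly when $Npm\lesssim T^2$.

**Remark 4.1.** The second term of the lower bound is due to feedback. Suppose instead that the whole array $\{x_{it}\}$ is independent of the errors and satisfies Assumption 4.3(ii)–(iv), and that $B$ is known. Estimate $(a,F)$ by least squares subject to $B'a=0$. Given the design, part (iv) with $V=(v,0)$ shows that the estimator $\check a$ is unbiased with covariance at most $(L/T)I$. The error in $f_t$ is $(X_tB)^+[\varepsilon_t-X_t(\check a-a)]$. Since $\|(X_tB)^+\|_2^2\le L/N$ and $\|X_t\|_2^2\le Lm$, its mean square is $O(1/N)$.

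## 5 Revisiting the Nested Models

### 5.1 Example 2.1

Short blocks reduce the average error by confining the failure of identification to the end of the sample. They do not help with the most recent factor realization.

**Corollary 5.1.** *Under the conditions of Theorem 4.1, for every estimator $\check f_T$ there is a model satisfying Assumptions 4.1 and 4.2 in which $P(\mathcal A_m)\ge0.99$ and*

$$P\big(\|\check f_T-f_T\|^2\ge cp/T\big)\ge0.4.$$

*This holds even if $B$ and $f_1,\dots,f_{T-m}$ are known.*

### 5.2 Example 2.2

In Example 2.1 the law of the characteristics changes at date $T-n$, and an observer might detect the change. Example 2.2 leaves no such trace.

Let $P_0$ be the law of the data in the following strictly exogenous version of (7). The factors are $f_t^0$, and the $\alpha_i$ have the same prior. The $x_{it}$ are i.i.d. $N(0,I_p)$ and independent of all coefficients and errors. The errors are independent and normal, with variance $1$ up to date $T-n$ and $1-\delta^2$ afterward.

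**Theorem 5.1.** *Let $P_{+1}$ and $P_{-1}$ be the laws of the data in Example 2.2 for $s=\pm1$, averaged over the prior. Each is within total variation distance $2Ne^{-(p-1)/32}$ of $P_0$.*

The two factor paths differ by $4\delta^2n/T\asymp(p/T)^2$ in mean square. When $p\gg\log N$, no test can distinguish them from each other or from the strictly exogenous model.

## 6 Concluding Remarks

With predetermined characteristics and asset-specific coefficients, the error $p/T$ in the coefficients does not average out across assets. Under our assumptions it can be reduced by the factor $m/T$ and no further.

Two restrictions are worth noting. The upper bound uses homoskedastic Gaussian errors and requires $(K,m,M,L)$ to be known. The lower bound lets the feedback depend on each asset's own coefficients. We have not determined the minimax rate when all assets share one feedback rule that depends only on observed data.

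## Appendix A - Proofs of Theorem 4.1 and Corollary 5.1

In this appendix, $c$ and $C$ depend only on $K$. We fix a small $\eta\le(8K)^{-1/2}$ depending only on $K$, and then take $C_0$ large. We use the notation of Example 2.1. Equation (5) has the form

$$\xi_{it}=(I-\nu_i\nu_i')z_{it}+\theta_i\nu_i\quad(t>T-n),\qquad\|\nu_i\|=1,\tag{A.1}$$

with $\nu_i=d_i/\|d_i\|$ and $\theta_i=2s\delta/\|d_i\|$.

**Proof of Theorem 4.1.** It suffices to prove the bound for each term of $\psi$ separately.

*The term $pm/T^2$.* Let $n$ be the largest multiple of $2K$ not exceeding $\eta m$, so that $n\ge\eta m/2$. For fixed $\alpha=(\alpha_i)$ and $s$, Assumption 4.1 holds with $\mathcal F_t=\sigma(z,\varepsilon_1,\dots,\varepsilon_t)$.

On the event $\mathcal G$ of Lemma A.1, part (i) of that lemma gives $\Sigma_i^{-1}\preceq C_1TI$ for a constant $C_1\ge1$. Since $|\tau(u)-u|\ge1$, it follows that $\|d_i\|^2\ge(p-1)/(C_1T)$. Choose

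$$\delta^2=\frac{\eta^2(p-1)}{4C_1T}.$$

Then $\delta\le\eta$, and $|\theta_i|\le\eta$ on $\mathcal G$. By Lemma A.2, whenever $\max_i\|\alpha_i\|\le\eta$, Assumption 4.2 holds and $P(\mathcal A_m)\ge0.99$. By (11) and the chi-square tail bound, such $\alpha$ have prior probability at least $0.99$.

We next show that the law of the data, averaged over the prior, does not depend on $s$. Nothing up to date $T-n$ depends on $s$. Condition on $z$ and on the returns up to that date. The vectors $\Sigma_i^{-1/2}(\alpha_i-\bar\alpha_i)$ are then independent and standard normal. Since $\tau$ is a measure-preserving involution, each pair $(\alpha_i,\alpha_i^\circ)$ is exchangeable. Hence the conditional law of $(\alpha_i+\alpha_i^\circ,\,sd_i)_{i\le N}$ does not depend on $s$. By (5) and (6), the remaining data are a fixed function of these vectors, of $z$, and of the later errors. This proves the claim.

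Let $F^\pm$ be the two paths in (4), and let $F^0$ be the baseline. The columns of $F^0$ are orthogonal to each other and to $\iota=(\iota_t)$, and their squared norms are at least $T/(2K)\ge\delta^2n$. The matrix $(F^0,\delta\iota)$ therefore has $K+1$ singular values of size at least $\delta\sqrt n$. For any $\check F$, the parallelogram law and $\operatorname{rank}\check F\le K$ give

$$\ell(\check F,F^+)+\ell(\check F,F^-)=\frac2T\big\|(I-P_{\check F})(F^0,\delta\iota)\big\|_F^2\ge\frac{2\delta^2n}T.$$

Averaged over the prior and a uniform sign $s$, the loss is thus at least $\delta^2n/T\ge cpm/T^2$ with probability at least $1/2$. Some pair $(\alpha,s)$ with $\max_i\|\alpha_i\|\le\eta$ makes this probability at least $0.49$.

*The term $1/N$.* Take $n=0$, $\alpha=0$ and $f_t=f_t^0+\omega_te_1/\sqrt N$, with $\omega$ uniform on $[-1,1]^T$. Lemmas A.1 and A.2 apply for every $\omega$. If $\ell(\check F,F)<c_1/N$, then $\omega$ lies within $\sqrt{c_1T}$ of a $K$-dimensional affine space determined by the data.

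For a fixed affine space, the points of the cube with this property lie in the product of a $K$-dimensional ball of radius $\sqrt T$ and a $(T-K)$-dimensional ball of radius $\sqrt{c_1T}$. For small $c_1$ and $T\ge2K$, this set has volume at most $(Cc_1^{1/4})^T$. The same number bounds the probability of the event when the data are generated with $f_t=f^0_t$, independently of $\omega$.

The likelihood ratio of the true joint law with respect to this product law has second moment $E\exp(\|\omega\|^2)\le e^T$. By the Cauchy–Schwarz inequality, the true probability is at most $(eCc_1^{1/4})^{T/2}$. This is below $1/2$ for small $c_1$, so some fixed $\omega$ gives the required model. ∎

**Proof of Corollary 5.1.** In the first part of the preceding proof, the two values of $f_T$ are $2\delta$ apart, while $B$ and $f_1,\dots,f_{T-m}$ are the same. Any estimate is at distance at least $\delta$ from one of the two values. The same averaging argument applies, and $\delta^2\ge cp/T$. ∎

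### A.1 Technical Lemmas

We use two published bounds. For a $k\times l$ standard Gaussian matrix with $k\le l$, each of the inequalities

$$\sigma_{\max}\le\sqrt l+\sqrt k+u,\qquad\sigma_{\min}\ge\sqrt l-\sqrt k-u\tag{A.2}$$

fails with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001). For a matrix $A$ with independent centered entries, Latała (2005) shows that

$$E\|A\|_2\le C\Big[\max_k\Big(\sum_lEA_{kl}^2\Big)^{1/2}+\max_l\Big(\sum_kEA_{kl}^2\Big)^{1/2}+\Big(\sum_{k,l}EA_{kl}^4\Big)^{1/4}\Big].\tag{A.3}$$

Let $x_{it}^0=(1,z_{it}')'$, and define $X_t^0$ and $\mathcal E^0$ from these vectors. Put $q=p+\log NT$ and $\varrho=\sqrt{Np+T}$. Over one cycle of the baseline path, $\sum_tg_tg_t'=\mathrm{diag}(2K,2I_K)$. Hence, if $\max_t\|f_t-f_t^0\|\le\eta$, every block $I$ satisfies

$$\lambda_{\min}\Big(\sum_{t\in I}g_tg_t'\Big)\ge\big(\sqrt{m/(2K)}-\eta\sqrt m\big)^2\ge\frac m{8K}.\tag{A.4}$$

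**Lemma A.1.** *Suppose that (11) holds, and fix $F$ with $\max_t\|f_t-f_t^0\|\le\eta$. There is an event $\mathcal G$, determined by $(z,\varepsilon)$ and of probability at least $0.99$, on which the following hold, with constants that do not depend on $\eta$.*

*(i) $\lambda_{\max}(\sum_{t\in S}x_{it}^0x_{it}^{0\prime})\le C(q+|I|^{1/3}|S|^{2/3})$ for all $i$ and all $S\subset I$, where $I$ is a block or the whole sample.*

*(ii) $\sum_{t\in I}\|X_t^0Vg_t\|^2\ge cm\|V\|_F^2$ for all blocks $I$ and all $V$.*

*(iii) For each block $I$, the $N(p-1)\times m$ matrix $Z_I=(z_{it})_{i\le N,t\in I}$ satisfies $\|Z_I\|_2^2\le C(Np+m)$.*

*(iv) $\|\mathcal E^0\|_2\le C\varrho$.*

*(v) $\|\Delta\|_F^2\le8\sum_t\|X_t^0\Delta_t\|^2+C\varrho\,\|\Delta\|_*\max_{i,t}\|\Delta_{it}\|$ for all $\Delta\in\mathbf R^{Np\times T}$.*

**Proof.** We show that each part fails with probability at most $0.002$.

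(i) Apply (A.2) with $u^2/2=|S|\log(e|I|/|S|)+4\log NT$. Take a union bound over $(i,I,S)$, and use $\log(ex)\le3x^{1/3}$.

(ii) The vectors $g_t\otimes x_{it}^0$ are independent and sub-Gaussian, with second moments $g_tg_t'\otimes I_p$. By (A.4), Bernstein's inequality and a $1/4$-net of the unit sphere, their Gram matrix on a block has smallest eigenvalue at least $m/(16K)$, except with probability $2\cdot9^{(K+1)p}e^{-cm}$. Take a union bound over assets and blocks, and use (11).

(iii) Apply (A.2) with $u=\sqrt m$ and take a union bound over blocks.

(iv) The rows of $\mathcal E^0$ with entries $\varepsilon_{it}$ form a matrix of expected norm at most $\sqrt N+\sqrt T$. For the rows with entries $z_{it}\varepsilon_{it}$, apply (A.3) conditionally on $\varepsilon$ and then take expectations. This gives the bound

$$C\big[\sqrt{T+\log N}+\sqrt{p(N+\log T)}+(NpT)^{1/4}\big]\le C\varrho.$$

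Markov's inequality completes this part. The same bound on the expected norm holds with Rademacher signs in place of the $\varepsilon_{it}$.

(v) We adapt an argument from matrix completion (Klopp, 2014). By homogeneity, assume that $\max_{i,t}\|\Delta_{it}\|=1$. Let $\Psi(\Delta)=\sum_{i,t}\min\{(x_{it}^{0\prime}\Delta_{it})^2,1\}$. We have $\min(u^2,1)\ge u^2-u^4/4$, $E(x_{it}^{0\prime}v)^2=\|v\|^2$ and $E(x_{it}^{0\prime}v)^4\le3\|v\|^4$. Hence $E\Psi(\Delta)\ge\|\Delta\|_F^2/4$.

Let $\mathcal B_R=\{\Delta:\max_{i,t}\|\Delta_{it}\|\le1,\ \|\Delta\|_*\le R\}$. Symmetrization, contraction and the Rademacher bound in (iv) give $E\sup_{\mathcal B_R}(E\Psi-\Psi)\le CR\varrho$. Therefore $\sup_{\mathcal B_R}\{(E\Psi)^{1/2}-\Psi^{1/2}\}$ has mean at most $C\sqrt{R\varrho}$. This supremum is a $1$-Lipschitz function of $z$, so it exceeds its mean by $\sqrt{R\varrho}$ with probability at most $e^{-R\varrho/2}$.

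A union bound over $R=2^k\varrho$, $k\ge1$, proves (v) when $\|\Delta\|_*\ge\varrho$. Otherwise (v) follows from $\|\Delta\|_F^2\le\|\Delta\|_*^2\le\varrho\|\Delta\|_*$. ∎

**Lemma A.2.** *Suppose that (11) holds, $\max_t\|f_t-f_t^0\|\le\eta$, $\max_i\|\alpha_i\|\le\eta$ and $0\le n\le\eta m$. Let $\xi_{it}=z_{it}$ up to date $T-n$, and let (A.1) hold afterward. For $M\ge M_0$ and $L\ge L_0$, Assumption 4.2 holds and $\mathcal G\cap\{\max_i|\theta_i|\le\eta\}\subset\mathcal A_m$.*

**Proof.** Assumption 4.2 follows from the definitions of $(b_i,\mu_i)$ and from (A.4), because the sample covariance of the factors is a Schur complement of the average of $g_tg_t'$.

Let $k_i=(-\theta_i,\nu_i')'$ and $A_i=I_p-k_i(0,\nu_i')$. Then $\|A_i\|_2\le2$, and $x_{it}=A_i'x_{it}^0$ for $t>T-n$. Splitting the dates at $T-n$, we obtain Assumption 4.3(ii) from Lemma A.1(i), and the bound on $\|\mathcal E\|_2$ from Lemma A.1(iv). Assumption 4.3(iii) holds because $X_tB=b\equiv(b_1,\dots,b_N)'$ and $b'b=NI_K$.

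For Assumption 4.3(iv), let $S$ be a subset of a block $I$, and let $S'$ be $S$ without the last $n$ dates. If $L\ge1/\eta$, then $|I\setminus S'|\le2\eta m$. For $t\in S'$, the minimum over $h$ equals

$$\|X_t^0Vg_t\|^2-\|b'X_t^0Vg_t\|^2/N.$$

Since $B'V=0$, we have $b'X_t^0V=\sum_ib_i(0,z_{it}')V_i$, where $V_i$ is the $i$th block of rows of $V$. Thus $\sum_{t\in I}\|b'X_t^0V\|_F^2\le2K\|Z_I\|_2^2\|V\|_F^2$. By Lemma A.1(i)–(iii), the sum of the minima over $S'$ is at least

$$\big[cm-C(q+\eta^{2/3}m+m/N)\big]\|V\|_F^2\ge cm\|V\|_F^2/2,$$

for small $\eta$ and large $C_0$.

It remains to check the inequality in Assumption 4.3(i). If $T'=T_0<T$, the design up to $T'$ is $x_{it}^0$, and Lemma A.1(v) applies after padding $\Delta$ with zeros. Let $T'=T$. Form $\tilde\Delta$ from $\Delta$ by replacing $\Delta_{it}$ with $A_i\Delta_{it}$ for $t>T-n$. Then

$$X_t\Delta_t=X_t^0\tilde\Delta_t,\qquad\|\tilde\Delta\|_*\le3\|\Delta\|_*,\qquad\max_{i,t}\|\tilde\Delta_{it}\|\le4M.$$

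The difference $\Delta^0=\Delta-\tilde\Delta$ vanishes up to date $T-n$. Its later blocks are $c_{it}k_i$, where $\sum_{i,t}c_{it}^2\le\|\Delta\|_F^2$.

The column and row spaces of $\Pi$ are spanned by $\Theta$ and by $G=(g_1,\dots,g_T)'$. We have $\Theta'\Theta\succeq NI$ and $\|(a_i,B_i)'k_i\|\le C\eta$. The Cauchy–Schwarz inequality then gives $\|P_\Theta\Delta^0\|_F\le C\eta\|\Delta\|_F$. By (A.4), $\|\Delta^0P_G\|_F\le C\sqrt{n/T}\,\|\Delta\|_F$. Hence $\|\mathcal M(\Delta^0)\|_F\le C\sqrt\eta\,\|\Delta\|_F$.

The map $\mathcal M$ is an orthogonal projection whose values have rank at most $2(K+1)$. So if $\|\mathcal P(\Delta)\|_*\le3\|\mathcal M(\Delta)\|_*$, then

$$\|\Delta\|_F\le4\|\mathcal M(\Delta)\|_*\le4\sqrt{2(K+1)}\,\big(\|\tilde\Delta\|_F+C\sqrt\eta\,\|\Delta\|_F\big).$$

For small $\eta$ this gives $\|\Delta\|_F\le C\|\tilde\Delta\|_F$. Lemma A.1(v), applied to $\tilde\Delta$, now yields $\|\Delta\|_F^2\le C\sum_t\|X_t\Delta_t\|^2+CM\varrho\|\Delta\|_*$. This is the required inequality for large $L$. ∎

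## Appendix B - Proof of Theorem 4.2

In this appendix, $c$ and $C$ depend only on $(K,M,L)$, and $C_0$ is chosen last. By (11), $\rho^2\le2/C_0$ and

$$\frac1N+\rho^4+\rho^2\frac mT\le C\psi.\tag{B.1}$$

We may assume that Assumption 4.3(ii) holds surely. Indeed, starting from the first date $t$ at which $(X_1,\dots,X_t,0,\dots,0)$ violates it, replace $X_t$ by $0$ and $y_t$ by $\varepsilon_t$. This preserves Assumption 4.1 and changes nothing on $\mathcal A_m$. With $\mathcal H_j=\sum_{t\in I_j}\mathcal Z_t^*\mathcal Z_t$, we then always have

$$\|X_t\|_2^2\le Lm,\quad\sum_{t\in I_j}\|X_tV\|_F^2\le Lm\|V\|_F^2,\quad0\preceq\gamma\mathcal H_j\preceq I,\quad\|W_t\|_2^2\le\frac CN,\quad\|\hat a\|^2\le M^2N.\tag{B.2}$$

On $\mathcal A_m$, Lemma B.1 shows that $H=\hat B'B/N$ is invertible. There we define

$$\phi=\hat B'a/N,\qquad B^*=BH^{-1},\qquad a^*=a-B^*\phi,\qquad f_t^*=Hf_t+\phi,$$

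together with $g_t^*=(1,f_t^{*\prime})'$ and $V^*=(a^*-\hat a,\,B^*-\hat B)$. Then $V^*\in\mathcal V$ and $a^*+B^*f_t^*=a+Bf_t$. Also $f_t^*=\hat B'\Pi_t/N$, so $\|f_t^*\|\le M$. The model becomes

$$y_t-X_t\hat a=\hat\beta_tf_t^*+X_tV^*\hat g_t+R_t+\varepsilon_t,\qquad R_t\equiv X_tV^*(g_t^*-\hat g_t).\tag{B.3}$$

Finally, put

$$u_t=\|X_tV^*\|_F^2/N,\qquad\zeta_t=\|W_t\varepsilon_t\|^2,\qquad\Lambda=\sum_{t\le T}\big[\min(u_t,u_t^2)+\zeta_t\big].$$

**Proof of Theorem 4.2.** On the whole probability space, define $Y_J=0$ and

$$Y_{j-1}=(I-\gamma\mathcal H_j)Y_j+\gamma\sum_{t\in I_j}\mathcal Z_t^*\varepsilon_t.$$

On $\mathcal A_m$, let $D_j=\tilde V_j-V^*-Y_j$. Since $Q_t\hat\beta_t=0$, equations (9) and (B.3) give $D_J=-V^*$ and

$$D_{j-1}=(I-\gamma\mathcal H_j)D_j+\gamma\sum_{t\in I_j}\mathcal Z_t^*R_t.$$

Let $\mathcal A'$ be the event of Lemma B.3. The loss is bounded by $M^2$, so the complement of $\mathcal A'$ contributes at most $C/N$ to the risk. On $\mathcal A_m\cap\mathcal A'$, that lemma and (B.2) yield

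$$\|D_{j-1}\|_F\le(1-c)\|D_j\|_F+\Big(\gamma\sum_{t\in I_j}\|R_t\|^2\Big)^{1/2}.$$

Young's convolution inequality and Lemmas B.1 and B.2 then imply

$$\sum_{j=J_0}^J\|D_j\|_F^2\le C\Big(\|V^*\|_F^2+\gamma\sum_t\|R_t\|^2\Big)\le CN\Big(\rho^2+\frac\Lambda m\Big).\tag{B.4}$$

Define $\bar Y$, $Y_{(t)}$, $\bar D$ and $D_{(t)}$ as in Step 4. By (10), (B.3) and Lemma B.1,

$$\begin{aligned}\tilde f_t-Hf_t={}&\Big\{W_t(R_t+\varepsilon_t)-f_t^*1\{t\text{ is not regular}\}+O(\rho^2)\Big\}\\&+\Big\{\bar D_B'\hat a/N-W_tX_tD_{(t)}\hat g_t\Big\}+\Big\{\bar Y_B'\hat a/N-W_tX_tY_{(t)}\hat g_t\Big\}.\end{aligned}$$

By Lemma B.2, the squared norms of the first term sum over $t$ to at most $C(\Lambda+T\rho^4)$.

For the second term, the average $\bar D$ has at least $J/2$ summands, so $T\|\bar D\|_F^2\le2m\sum_j\|D_j\|_F^2$. By (B.2) and (B.4), the squared norms sum to at most

$$\frac{Cm}N\sum_j\|D_j\|_F^2\le C(m\rho^2+\Lambda).$$

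Each coordinate of the third term is a difference of two averages of quantities $\langle U,Y_j\rangle$. Here $U$ is either $\hat a\,e_{k+1}'/N$ or $X_t'W_t'e_k\hat g_t'$. By the choice of indices in Step 4, $U$ is $\mathcal F_{jm}$-measurable in every case. By (B.2), $\|U\|_F^2\le Cm/N$. Lemma B.4 shows that the third term has second moment at most $C\gamma m/N\le C/N$.

Since $\ell(\tilde F,F)\le\|H^{-1}\|_2^2\sum_t\|\tilde f_t-Hf_t\|^2/T$, we conclude that

$$E[\ell(\tilde F,F)1_{\mathcal A_m}]\le C\Big(\frac1N+\rho^4+\rho^2\frac mT+\frac{E[\Lambda1_{\mathcal A_m}]}T\Big).$$

The theorem follows from (B.1) and Lemma B.2. ∎

### B.1 Technical Lemmas

**Lemma B.1.** *On $\mathcal A_m$, $\|H\|_2\le\sqrt M$, $\|H^{-1}\|_2\le C$ and $\|\phi\|\le C\rho$. Moreover,*

$$\|(I-P_{\hat B})B\|_F+\|V^*\|_F\le C\sqrt N\rho,\qquad\|\phi+V_B^{*\prime}\hat a/N\|\le C\rho^2.$$

**Proof.** In this proof, $\Pi$ stands for $\Pi^{[T_0]}$. Theorem 4.1(i) of Chen (2022) is deterministic. It states that $\|\hat\Pi-\Pi\|_F\le3\sqrt{2(K+1)}\lambda/\kappa$ whenever Assumption 4.1 of that paper holds, $0<K<\min(Np,T_0)-1$, and the penalty satisfies $\lambda\ge2r_{NT}$. By Assumption 4.3(i), it gives $\|\hat\Pi-\Pi\|_F\le C\sqrt{NT}\rho$.

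After its row means are removed, $\Pi$ has rank $K$. By the Eckart–Young theorem and the triangle inequality, its component orthogonal to $\hat B$ has Frobenius norm at most $2\|\hat\Pi-\Pi\|_F$. Assumption 4.2(iii) then gives $\|(I-P_{\hat B})B\|_F\le C\sqrt N\rho$. The bounds on $H$ follow from $H'H=B'P_{\hat B}B/N$.

With $\bar f^*$ the average of $f_t^*$ over $t\le T_0$, we have

$$B^*-\hat B=(I-P_{\hat B})BH^{-1},\qquad a^*-\hat a=(I-P_{\hat B})\big[(\Pi-\hat\Pi)1_{T_0}/T_0-B^*\bar f^*\big].$$

These identities bound $V^*$. Since $B^{*\prime}a=0$, we have $\phi=-V_B^{*\prime}a/N$. Hence $\|\phi\|\le C\rho$, and so $\|a-\hat a\|\le C\sqrt N\rho$. The last claim follows. ∎

**Lemma B.2.** *On $\mathcal A_m$, every $t$ with $u_t\le1/(4LM)$ is regular, and $\|\hat f_t-f_t^*\|^2\le C\min(1,u_t+\zeta_t)$ for all $t$. The number of dates that are not regular is at most $C\Lambda$, and $\sum_t\|R_t\|^2\le CN\Lambda$. Finally, $E[\Lambda1_{\mathcal A_m}]\le CT\psi$.*

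**Proof.** Assumption 4.3(iii) gives $\sigma_{\min}(X_tB^*)\ge\sqrt{N/(LM)}$, while $\|\hat\beta_t-X_tB^*\|_F\le\sqrt{Nu_t}$. This proves both statements about regular dates.

For regular $t$, $W_t(y_t-X_t\hat a)-f_t^*=W_t(X_tV^*g_t^*+\varepsilon_t)$. For other $t$, $u_t$ is bounded below. Since $\hat f_t$ and $f_t^*$ lie in the ball of radius $M$, the bound on their difference follows in both cases. Consequently,

$$\|R_t\|^2\le CNu_t\min(1,u_t+\zeta_t)\le CN\big[\min(u_t,u_t^2)+\zeta_t\big].$$

By Assumption 4.3(ii) and Lemma B.1, $\sum_{t\in S}u_t\le C\rho^2(m+T^{1/3}|S|^{2/3})$ for every $S$. Let $k_0\ge0$ be the largest integer with $T^{1/3}k_0^{2/3}\le m$. The $k_0$ largest values of $u_t$ sum to at most $C\rho^2m$. For $k>k_0$, the $k$th largest is at most $C\rho^2(T/k)^{1/3}$. Therefore

$$\sum_t\min(u_t,u_t^2)\le C(\rho^2m+\rho^4T).$$

Since $\hat B=BH^{-1}-V_B^*$,

$$\sum_t\zeta_t\le\frac C{N^2}\|\hat B'\mathcal E\|_F^2\le\frac C{N^2}\big(\|B'\mathcal E\|_F^2+\|V^*\|_F^2\|\mathcal E\|_2^2\big)\le\frac C{N^2}\|B'\mathcal E\|_F^2+CT\rho^4.$$

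Assumption 4.1 and (B.2) give $E\|B'\mathcal E\|_F^2=E\sum_t\|X_tB\|_F^2\le CNT$. Now apply (B.1). ∎

**Lemma B.3.** *There is an event $\mathcal A'$ of probability at least $1-C/N$ such that, on $\mathcal A_m\cap\mathcal A'$, $\gamma\mathcal H_j\succeq cI$ on $\mathcal V$ for all $j>J_0$.*

**Proof.** For a small $\eta_1\le1/(4LM)$, let $\mathcal A'=\{\zeta_t\le\eta_1\text{ for all }t>T_0\}$. For $t>T_0$, $W_t$ is $\mathcal F_{t-1}$-measurable, so $\zeta_t$ is stochastically dominated by $C\chi_K^2/N$. By (11), $\mathcal A'$ fails with probability at most $CTe^{-c\eta_1N}\le C/N$.

Work on $\mathcal A_m\cap\mathcal A'$, and let $S=\{t\in I_j:u_t\le\eta_1\}$. Since $\sum_{t\in I_j}u_t\le Cm\rho^2$, we have $|S|\ge(1-1/L)m$ for large $C_0$. All dates in $S$ are regular.

Fix $V\in\mathcal V$ and put $h_t=-W_tX_tV\hat g_t$. For $t\in S$, we have $\mathcal Z_tV=X_t(V\hat g_t+\hat Bh_t)$ and $\|h_t\|\le C\|X_tV\|_F/\sqrt N$. Lemma B.2 gives

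$$\|X_t(Vg_t^*+B^*h_t)-\mathcal Z_tV\|\le C\sqrt{\eta_1}\,\|X_tV\|_F.\tag{B.5}$$

Write $g_t^*=\mathsf Hg_t$, where $\mathsf H=\begin{pmatrix}1&0\\\phi&H\end{pmatrix}$ has a bounded inverse. Let $V^\circ=(I-P_B)V\mathsf H$. Then $B'V^\circ=0$, and $Vg_t^*+B^*h_t-V^\circ g_t$ lies in the column space of $B$. By Lemma B.1,

$$\|P_BV\|_F=\|P_B(I-P_{\hat B})V\|_F\le C\rho\|V\|_F,$$

so $\|V^\circ\|_F\ge c\|V\|_F$. Assumption 4.3(iv) for $V^\circ$, together with (B.2) and (B.5), now gives

$$cm\|V\|_F^2\le2\langle V,\mathcal H_jV\rangle+C\eta_1m\|V\|_F^2.$$

The constants here do not depend on $\eta_1$, so a small $\eta_1$ completes the proof. ∎

**Lemma B.4.** *If $j\ge J_0$ and $U$ is a bounded $\mathcal F_{jm}$-measurable matrix, then $E\langle U,Y_j\rangle^2\le\gamma E\|U\|_F^2$.*

**Proof.** Let $U_j$ be the projection of $U$ onto $\mathcal V$, and let $U_k=(I-\gamma\mathcal H_k)U_{k-1}$ for $k>j$. Then $U_k$ is $\mathcal F_{km}$-measurable. Unrolling the recursion for $Y_j$ gives

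$$\langle U,Y_j\rangle=\gamma\sum_{k>j}\sum_{t\in I_k}(\mathcal Z_tU_{k-1})'Q_t\varepsilon_t.$$

For $t>T_0$, the matrices $W_t$ and $Q_t$ are $\mathcal F_{t-1}$-measurable, and $W_tQ_t=0$. Hence $Q_t\varepsilon_t$ is $N(0,Q_t)$ conditionally on $\mathcal F_{t-1}$ and $W_t\varepsilon_t$. This conditioning determines $\hat g_t$, and therefore $\mathcal Z_tU_{k-1}$. The summands are thus martingale differences, and

$$E\langle U,Y_j\rangle^2=\gamma\sum_{k>j}E\langle U_{k-1},\gamma\mathcal H_kU_{k-1}\rangle\le\gamma\sum_{k>j}E\big(\|U_{k-1}\|_F^2-\|U_k\|_F^2\big)\le\gamma E\|U\|_F^2.$$

The first inequality uses (B.2) and $x\le1-(1-x)^2$ for $x\in[0,1]$. ∎

## Appendix C - Proof of Theorem 5.1

**Proof of Theorem 5.1.** By (A.2), outside an event determined by $z$ and of probability at most $2Ne^{-(p-1)/32}$, every $i$ satisfies

$$Z_iZ_i'\succeq\frac{p-1}{16}I_n,\qquad\sum_{t\le T-n}z_{it}z_{it}'\preceq9TI.$$

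Since $\Sigma_i^{-1}=(p-1)I+\sum_{t\le T-n}z_{it}z_{it}'$, these inequalities imply $\Sigma_i\succeq I/(10T)$ and $\Omega_i\succeq\delta^2I$. The array $z$ and the data up to date $T-n$ have the same joint law in all three models. It therefore suffices to show that the conditional laws of the remaining data agree when these inequalities hold.

Under this conditioning the assets are independent, and $v_i=Z_i(\alpha_i-\bar\alpha_i)\sim N(0,\Omega_i)$. Under $P_s$, equation (8) shows that $(v_i,w_i)$ is jointly normal and centered, with

$$\operatorname{Var}(w_i)=I_n,\qquad\operatorname{Cov}(v_i,w_i)=-s\delta I_n.$$

Hence $v_i+s\delta w_i$ is independent of $w_i$ and has variance $\Omega_i-\delta^2I_n$.

Consider the vector $(y_{it}-w_{it}f_t^0-z_{it}'\bar\alpha_i)_{t>T-n}$. Under $P_s$ it equals $v_i+s\delta w_i$ plus an independent $N(0,I_n)$ error. Under $P_0$ it equals $v_i$ plus an independent $N(0,(1-\delta^2)I_n)$ error. In both cases it is $N(0,\Omega_i+(1-\delta^2)I_n)$ and independent of $w_i\sim N(0,I_n)$. The conditional laws agree. ∎
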